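# OPTIMAL ENTROPIC RATES FOR RANDOM BATCH METHODS IN INTERACTING PARTICLE DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $T$ steps of a system of $n$ interacting particles can be simulated with $B$ force evaluations per particle and step. The error is the KL divergence between the laws of all trajectories. Let $\varepsilon=\alpha M^2/\sigma^2$, where $\alpha$ is the step size, $M$ bounds the interactions and $\sigma$ is the diffusion strength. For $\varepsilon\le1$, Nagaraj's bound for the covariance corrected random batch method has leading term $nT\varepsilon^2/B^3$. We show that its true worst-case error is of order $nT\varepsilon^3/B^4$ in every dimension. We then construct a method with error at most $nT(C\varepsilon/B)^{B+1}$, and prove that no algorithm with the same budget does better, up to the value of the universal constant $C$. For fixed $\alpha$ and $T$, the required batch size falls from $n^{1/3}$ to the optimal $(1+o(1))\log n/\log\log n$. No regularity of the forces is assumed.

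## 1. Introduction

Diffusing particles with pairwise interactions model plasmas, swarms and chemotaxis, and they underlie several sampling algorithms. One Euler step for $n$ such particles takes $n^2$ force evaluations. We ask how far this number can be reduced if no statistical test, given all the trajectories, is to detect the reduction.

**1.1. Random Batch Methods.** The random batch method (RBM) of Jin, Li and Liu [9] lets each particle interact with a few randomly chosen partners. Its first analyses were in Wasserstein distance and required regular forces. Nagaraj [11] compared path laws in KL divergence instead, for bounded measurable interactions. The method of [11], CovRBM, estimates the covariance of the batch error from $B'$ further pairs of samples and removes it from the injected noise. Related corrections for Langevin sampling appear in [13]. In our notation, Theorem 4.2 of [11] bounds the KL divergence by a constant times

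$$
nT\left[\frac{\varepsilon^2}{B^2B'}+\frac{\varepsilon^3}{B^3}\right] \tag{1.1}
$$

plus a central limit error that grows with the dimension. With $B'=B$ and a fixed physical time horizon, this gives the sufficient condition $B\gg(\alpha n)^{1/3}$.

Das, Nagaraj and Raj [5] obtained the leading order $nT\alpha^2/B^3$ for a linearized correction, and $nT\alpha^2/B^2$ without correction. Entropy bounds for uncorrected batch noise under weaker assumptions appear in [12, 15]. Ye, Wang, Lin and Kong [14] use covariance correction to obtain second order weak errors for smooth potentials.

Chen, Chewi, Daskalakis and Rakhlin [4] take a different route. They obtain polylogarithmic dependence on the accuracy from stochastic gradients, by rejection sampling with a random number of queries. We work with a prescribed batch size, as in [5, 11], and find the optimal error for each size.

**1.2. Moment Corrected Random Batch Method.** We first show that neither term of (1.1) is sharp for CovRBM, and we identify its exact order. The main obstruction is the third cumulant of the batch error.

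We then introduce the moment corrected random batch method (MomRBM). It uses one batch of size $B$ to cancel the first $B$ moments of the batch error, up to an exponentially small defect. Finally, we prove a matching lower bound for all algorithms.

The table lists leading terms for $\varepsilon\le 1$. Dimension factors and logarithms are suppressed in its first two rows.

| Method | KL divergence divided by $nT$ | Batch size for fixed $\alpha,T$ |
|---|---|---|
| RBM [5] | $\varepsilon^2/B^2$ | $n^{1/2}$ |
| CovRBM, $B'=B$ [5, 11] | $\varepsilon^2/B^3$ | $n^{1/3}$ |
| CovRBM, any $B'\geq1$ (Theorem 4.1) | $\varepsilon^3/B^4$, sharp | $n^{1/4}$ |
| MomRBM (Theorem 4.2) | at most $(C\varepsilon/B)^{B+1}$ | $\log n/\log\log n$ |
| Any method (Theorem 4.3) | at least $(c\varepsilon/B)^{B+1}$ | at least $\log n/\log\log n$ |

Several tools are borrowed. The reduction from trajectories to single steps follows [11]. Hermite expansions of $\chi^2$ divergences are classical [1, 2]. Lou, Bresler and Pananjady [10] transform one statistical model into another by constructing a signed kernel and taking its positive part, and one version of MomRBM follows that plan. The lower bound uses two priors with matching moments, as in [3].

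*Remark 1.1.* As in [11], the target is the discrete time system. Our optimality statements concern the model of [11], in which the forces may depend on time and on the particle labels. They apply to a fixed budget for each particle and step, and do not cover budgets that hold only on average.

**1.3. Organization.** Section 2 fixes notation, Section 3 defines the methods, and Section 4 states the results. Section 5 deduces them from the lemmas of Section 6 and the one-step estimates of Section 7.

## 2. Notation and Problem Setup

Fix $\alpha,\sigma,M>0$. The interacting particle method is the chain

$$
X^i_{t+1}=X^i_t+\alpha g^i_t(X^i_t)+\frac{\alpha}{n}\sum_{j=1}^nK^{ij}_t(X^i_t,X^j_t)+\sigma\sqrt\alpha\,Z^i_t,\qquad i\in[n],\quad 0\le t<T. \tag{2.1}
$$

The $Z^i_t$ are independent with the standard Gaussian law $\gamma$ on $\mathbb R^d$, and they are independent of the initial positions. We write $X$ for the collection of all trajectories, and $\hat X$ for an approximation with the same initial law. Throughout,

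$$
\varepsilon=\frac{\alpha M^2}{\sigma^2},\qquad \delta=\frac{\varepsilon}{B}.
$$

**Notation.** The letters $c,C$ denote positive universal constants, which may change between occurrences. A divergence between random variables means the divergence between their laws. The Rényi divergence $D_2=\log(1+\chi^2)$ satisfies $2\,\mathrm{TV}^2\le\mathrm{KL}\le D_2$. The norm of $L^r(\gamma)$ is $\|\cdot\|_r$.

On $\mathbb C^d$, the product $x\cdot z=\sum_lx_lz_l$ is bilinear, and $\mathrm i$ is the imaginary unit. We let $Z,W\sim\gamma$ be independent of each other and of all batches, and put

$$
\zeta=Z+\mathrm iW,\qquad \xi=\zeta/\sqrt2 .
$$

For real $w$, the variable $|w\cdot\xi|^2$ is exponential with mean $\|w\|^2$. Finally, $e_k$ is the $k$-th elementary symmetric polynomial and $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$.

## 3. Moment Corrected Random Batch Method (MomRBM)

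Fix a time $t$, a particle $i$ and the current positions. A *sample* is the vector

$$
Y=\frac{\sqrt\alpha}{\sigma}K^{iJ}_t(\hat X^i_t,\hat X^J_t),\qquad J\text{ uniform on }[n].
$$

Let $m=\mathbb EY$, and let $Y_1,\dots,Y_B$ be independent samples with average $\bar Y$. Each method in this section sets

$$
\hat X^i_{t+1}=\hat X^i_t+\alpha g^i_t(\hat X^i_t)+\sigma\sqrt\alpha\,V, \tag{3.1}
$$

with fresh randomness for every pair $(t,i)$. The exact chain corresponds to $V\sim\mathcal N(m,I)$, and RBM to $V=\bar Y+Z$. The version of CovRBM analyzed in [11], called Option II there, is

$$
V=\bar Y+(I-\hat\Sigma)^{1/2}Z,\qquad \hat\Sigma=\frac1{2BB'}\sum_{l=1}^{B'}D_lD_l^\top. \tag{3.2}
$$

Here each $D_l$ is the difference of two further independent samples.

**3.1. The Correction Polynomial.** For $a\in\mathbb C^B$, define

$$
U(a)=\frac1{B!}\int_0^\infty e^{-s}\prod_{j=1}^B(s+a_j)\,ds=\sum_{k=0}^B\frac{(B-k)!}{B!}\,e_k(a). \tag{3.3}
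$$

If the $a_j$ are independent with mean $\mu$, then $\mathbb EU(a)=\sum_{k\le B}\mu^k/k!$. We apply $U$ to the centered batch $u_j=Y_j-\bar Y$, and set

$$
R(z)=U(u_1\cdot z,\dots,u_B\cdot z),\qquad S(z)=\frac1{B^2}\sum_{j=1}^B|u_j\cdot z|^2,\qquad q(x)=\mathbb E_WR(x+\mathrm iW). \tag{3.4}
$$

The polynomial $q$ is real because $W$ is symmetric. The expansion of $R$ begins

$$
R(z)=1-\frac{1}{2B(B-1)}\sum_j(u_j\cdot z)^2+\cdots,
$$

so its first nonconstant term is a covariance correction. We would like to add to $\bar Y$ a noise with density $q$ relative to $\gamma$. Since $q$ can be negative, it has to be modified.

**3.2. Sampling the Corrected Noise.** MomRBM is (3.1) with $V=\bar Y+N$, where $N$ is drawn in one of two ways.

**Option R (rotation).** Draw $\zeta$, and let $\omega=e^{2\pi\mathrm i/(B+1)}$. If $S(\zeta)>1/30$, put $L=0$. Otherwise draw $L\in\{0,\dots,B\}$ with

$$
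\mathbb P(L=l)=\frac{\operatorname{Re}R(\omega^l\zeta)}{B+1}. \tag{3.5}
$$

Return $N=\operatorname{Re}(\omega^L\zeta)$.

The numbers in (3.5) sum to one because $R(0)=1$ and $\deg R\le B$. They are nonnegative by Lemma 6.4. This option takes $O(Bd+B^2)$ arithmetic operations and needs no matrix square root.

**Option P (positive part).** Draw $N$ with density $q_+/\int q_+\,d\gamma$ relative to $\gamma$.

Remark 6.6 implements this in $O(B^2d+B^22^B)$ expected operations. Both options use exactly $B$ force evaluations.

## 4. Assumptions and Results

**Assumption 1.** The forces $g^i_t$ and $K^{ij}_t$ are measurable and $\mathbb R^d$-valued, and $\|K^{ij}_t\|\le M$.

Every sample then satisfies $\|Y\|\le\sqrt\varepsilon$. An *instance* is a choice of such forces and of an initial law.

**Theorem 4.1 (sharp rate of CovRBM).** *Let $B,B'\ge1$ and $\varepsilon\le B/25$, and put*

$$
\Delta=\frac{\varepsilon^3}{B^4}+\frac{\varepsilon^4}{B^4B'^2}.
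$$

*On every instance, CovRBM satisfies*

$$
\mathrm{KL}(\hat X\|X)\le D_2(\hat X\|X)\le CnT\Delta .
$$

*For all $n\ge3$ and $d,T\ge1$, there is an instance on which $\mathrm{KL}(\hat X\|X)\ge cnT\Delta$ and $\mathrm{TV}(\hat X,X)\ge1-e^{-cnT\Delta}$.*

For $\varepsilon\le1$ and fixed $M$, $\sigma$ and $\alpha T$, the exact condition for indistinguishability is therefore $B\gg(\alpha^2n)^{1/4}$. A single pair of samples suffices for the covariance estimate.

**Theorem 4.2 (rate of MomRBM).** *The following hold on every instance.*

1. *If $\varepsilon\le B/2500$, Option P satisfies*
$$
\mathrm{KL}(\hat X\|X)\le D_2(\hat X\|X)\le nT\left(\frac{C\varepsilon}{B}\right)^{B+1}.
$$
2. *If $\varepsilon\le B/200$, Option R satisfies the same bound with the additional term $CnTe^{-B/(240\varepsilon)}$.*

The additional term is absorbed by the main one when $480\,\varepsilon\log(B/\varepsilon)\le1$.

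A *method with budget $B$* is any randomized algorithm that learns about the interactions only by evaluating $K^{ij}_t(x,y)$, and makes at most $B$ evaluations for each pair $(t,i)$. It may choose its evaluations adaptively and in any order. It knows all other data of the problem, and its computation is unrestricted.

**Theorem 4.3 (lower bound).** *Let $1\le B<n$, $\varepsilon\le B$ and $d,T\geq1$. Put $\eta=(\varepsilon/(120B))^{B+1}$. Every method with budget $B$ satisfies*

$$
\sup\mathrm{KL}(\hat X\|X)\ge\tfrac12nT\eta,\qquad \sup\mathrm{TV}(\hat X,X)\ge\tfrac12\left(1-e^{-nT\eta/2}\right),
$$

*where the suprema are over instances.*

**Corollary 4.4.** *Fix $M$ and $\sigma$, and let $n\to\infty$.*

1. *Suppose that $\alpha$ is fixed and $T\le n^{O(1)}$. The least budget with which some method achieves $\mathrm{TV}\le1/4$ on all instances is*
$$
(1+o(1))\frac{\log(nT)}{\log\log(nT)} .
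$$
2. *Suppose that $\alpha=n^{-a}$ and $T=\lceil\tau/\alpha\rceil$, with $a,\tau>0$ fixed. A fixed budget $B\geq1$ permits a worst-case total variation error tending to zero if and only if $B>1/a$. In that case Option R has $\mathrm{KL}=O(n^{1-aB})$.*

*Remark 4.5.* The upper bounds extend to the treatment of singular forces in [11, Section 3.1]. Suppose that a known set $E$ of partners contains all those exerting a force larger than $M$. Sum their contributions exactly, sample from the complement, and multiply the samples by $1-|E|/n$. The estimates of Section 7 apply to these samples. The upper bounds are therefore unchanged, provided that both chains stay finite almost surely, as assumed in [11].

The proofs have three ingredients.

*Transforming the averaged law.* The Bargmann transform expresses the one-step $\chi^2$ divergence through a moment generating function. We average over all batches before taking a norm. This preserves cancellations that are lost by conditioning on $\hat\Sigma$.

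*An exact remainder.* For the signed noise $q$, the error in the transform is an integral of a product of $B+1$ small linear forms, divided by $B!$. The modification of $q$ affects only a rare event.

*Hidden parities.* An algorithm that reads $B$ out of $B+1$ random signs learns nothing about their product. The exact dynamics depends on that product through a moment of order $B+1$.

## 5. Proofs of the Main Results

*Proof of Theorem 4.1.* The upper bound follows from Lemma 6.1 and Theorem 7.1.

For the lower bound, let $\mathbf e$ be the first basis vector. Take $X_0=0$, $g=0$ and $K^{ij}_t\equiv Ms_j\mathbf e$, where $s_j=1$ for $j\le\lfloor n/3\rfloor$ and $s_j=-1$ otherwise. Put $\beta=\lfloor n/3\rfloor/n\in[1/5,1/3]$ and $r=2\beta(1-\beta)$. Under either method, the path is in bijection with its $nT$ increments, which are i.i.d.

The first coordinate of $V-m$ is

$$
G=(\bar Y-m)\cdot\mathbf e+(1-\hat\Sigma_{11})^{1/2}\,Z\cdot\mathbf e,\qquad \hat\Sigma_{11}\sim\frac{2\varepsilon}{BB'}\,\mathrm{Bin}(B',r).
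$$

The two summands are independent. The variable $G$ has mean zero and variance one, and $\mathbb EG^8\le C$ by Hoeffding's inequality. Since cumulants add, its third and fourth cumulants are

$$
\kappa_3=\mathbb E\,\mathrm{He}_3(G)=8\beta(1-\beta)(1-2\beta)\frac{\varepsilon^{3/2}}{B^2},
$$

$$
\kappa_4=\mathbb E\,\mathrm{He}_4(G)=\kappa_4(s_J)\frac{\varepsilon^2}{B^3}+12r(1-r)\frac{\varepsilon^2}{B^2B'}.
$$

The last term is $3\operatorname{Var}\hat\Sigma_{11}$. We have $|\kappa_4(s_J)|\le C$ and $\varepsilon^2/B^3\le\varepsilon^{3/2}/B^2\le C\kappa_3$. Hence $\varepsilon^2/(B^2B')\le C(\kappa_3+|\kappa_4|)$, and so $\max(\kappa_3^2,\kappa_4^2)\ge c\Delta$.

Both $\mathrm{He}_3$ and $\mathrm{He}_4$ have Gaussian mean zero. Apply Lemma 6.3 to whichever gives the larger cumulant, with $\mu$ the law of $V-m$, $\nu=\gamma$ and $P=\mu^{\otimes nT}$. This proves both lower bounds. ∎

*Proof of Theorem 4.2.* Combine Lemma 6.1 with Theorem 7.2. ∎

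*Proof of Theorem 4.3.* Put $k=B+1$. Choose $k$ disjoint blocks in $[n]$, each of size $\ell=\lfloor n/k\rfloor\ge n/(2k)$. Take $X_0=0$ and $g=0$.

To each pair $(t,i)$ assign a sign vector $s\in\{-1,1\}^k$. Set $K^{ij}_t\equiv Ms_b\mathbf e$ when $j$ lies in block $b$, and $K^{ij}_t\equiv0$ when $j$ lies in no block. The exact normalized increment then has law $\mathcal N(m_s\mathbf e,I)$, where

$$
m_s=h\sum_{b=1}^ks_b,\qquad h=\frac{\ell\sqrt\varepsilon}{n}\ge\frac{\sqrt\varepsilon}{2k},\qquad m_s^2\le\varepsilon .
$$

Let $\pi_\pm$ have density $1\pm\prod_bs_b$ relative to the uniform law on sign vectors. Consider two priors on instances: the $nT$ sign vectors are i.i.d. with law $\pi_+$, or i.i.d. with law $\pi_-$.

*The output has the same law under both priors.* Fix the internal randomness of the method, so that it becomes a decision tree. Reaching a given leaf amounts to prescribing at most $B$ signs for each pair $(t,i)$. Under either $\pi_+$ or $\pi_-$, any $B$ signs are independent and uniform. Each leaf therefore has the same probability under both priors. Call the common averaged output law $P$.

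*The exact laws are separated.* Averaged over the priors, the exact increments have laws $\nu_\pm^{\otimes nT}$, where $\nu_\pm=\mathbb E_{\pi_\pm}\mathcal N(m_s\mathbf e,I)$. Let $f(x)=\mathrm{He}_k(x\cdot\mathbf e)$. The identity $\mathrm{He}_k(x+y)=\sum_j\binom kjy^j\mathrm{He}_{k-j}(x)$ gives

$$
\int f\,d\nu_+-\int f\,d\nu_-=2\,\mathbb E_{\rm unif}\Big[m_s^k\prod_bs_b\Big]=2\,k!\,h^k .
$$

In the last step, only monomials containing each sign exactly once contribute. By orthogonality, the same identity gives

$$
\int f^2\,d\nu_\pm=k!\,\mathbb E_{\pi_\pm}\sum_{j=0}^k\binom kj\frac{m_s^{2j}}{j!}\le k!\,2^ke^{\varepsilon}\le k!\,(2e)^k .
$$

Since $k!\ge(k/e)^k$ and $k\le2B$,

$$
\frac{(2\,k!\,h^k)^2}{4\,k!\,(2e)^k}\ge\left(\frac{\varepsilon}{8e^2k}\right)^k\ge\eta .
$$

By Lemma 6.3, $\mathrm{KL}(P\|\nu_\pm^{\otimes nT})\ge nT\eta/2$ for at least one sign. By the same lemma and the triangle inequality, $\mathrm{TV}(P,\nu_\pm^{\otimes nT})\ge(1-e^{-nT\eta/2})/2$ for at least one sign. Both divergences are jointly convex, so each bound holds for some instance in the support of the corresponding prior. ∎

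*Proof of Corollary 4.4.* Fix $\theta>0$ and take $B=\lfloor\theta\log(nT)/\log\log(nT)\rfloor$. For every fixed $b>0$, we have $(b/B)^{B+1}=(nT)^{-\theta+o(1)}$. If $\theta>1$, the error of Option P tends to zero. If $\theta<1$, the total variation bound of Theorem 4.3 tends to $1/2$. This proves the first claim.

For the second claim, $nT\varepsilon^{B+1}$ has order $n^{1-aB}$, and the additional term for Option R decays faster than any power of $n$. Theorems 4.2 and 4.3 give the two directions. ∎

## 6. Technical Lemmas

**Lemma 6.1.** *Suppose that $\chi^2(V\|\mathcal N(m,I))\le\eta$ in (3.1), for every time, particle and configuration. Then $D_2(\hat X\|X)\le nT\eta$.*

*Proof.* The likelihood ratio of the paths is a product of $nT$ one-step ratios. Under the law of $X$, conditionally on $X_0,\dots,X_t$, the $n$ ratios of step $t$ are independent and have second moments at most $1+\eta$. Conditioning successively gives $1+\chi^2(\hat X\|X)\le(1+\eta)^{nT}$. ∎

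For $f\in L^2(\gamma)$, the Bargmann transform [1] is the entire function

$$
\mathcal Bf(z)=\int e^{x\cdot z-z\cdot z/2}f(x)\,\gamma(dx).
$$

**Lemma 6.2.** *For $f\in L^2(\gamma)$, we have $\|f-1\|_2^2=\mathbb E|\mathcal Bf(\xi)-1|^2$. For every batch, $\mathcal Bq=R$, and in particular $\int q\,d\gamma=1$.*

*Proof.* For multi-indices $\beta$, the Hermite generating function shows that $\mathcal B$ sends the orthonormal basis $\mathrm{He}_\beta/\sqrt{\beta!}$ to the monomials $z^\beta/\sqrt{\beta!}$. These are orthonormal under the law of $\xi$. Since $\mathcal B1=1$, the first claim follows.

For real $z$, we have $\mathcal Bq(z)=\mathbb Eq(z+Z)=\mathbb ER(z+\zeta)=R(z)$, because nonconstant monomials in $\zeta$ have mean zero. The identity extends to $\mathbb C^d$ by analyticity. ∎

**Lemma 6.3.** *Let $\mu,\nu$ be probability measures. Suppose that $\int f^2d\mu\le\Lambda$, $\int f^2d\nu\le\Lambda$ and $(\int f\,d\mu-\int f\,d\nu)^2\ge4\Lambda\eta$, where $\Lambda>0$. Then, for every integer $r\geq1$ and every probability measure $P$ on the $r$-fold product space,*

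$$
\mathrm{TV}(\mu^{\otimes r},\nu^{\otimes r})\ge1-e^{-r\eta/2},\qquad \mathrm{KL}(P\|\mu^{\otimes r})+\mathrm{KL}(P\|\nu^{\otimes r})\ge r\eta .
$$

*Proof.* Write $d\mu-d\nu=(\sqrt{d\mu}-\sqrt{d\nu})(\sqrt{d\mu}+\sqrt{d\nu})$. Cauchy–Schwarz gives $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\ge\eta$. Hence

$$
\rho:=\int\sqrt{d\mu^{\otimes r}\,d\nu^{\otimes r}}\le(1-\eta/2)^r\le e^{-r\eta/2}.
$$

The total variation distance is at least $1-\rho$. By Jensen's inequality, the sum of the two KL divergences is at least $-2\log\rho$. ∎

In the next two lemmas the batch is fixed, with $\|Y_j\|\le\sqrt\varepsilon$. The first uses a known type of bound for symmetric polynomials of centered vectors; see [6], and [7] for sharper results. We prove the version needed here.

**Lemma 6.4.** *For all $z\in\mathbb C^d$,*

$$
|R(z)-1|\le2\big(e^{11S(z)}-1\big).
$$

*In particular, $|R(z)|\le2e^{11S(z)}$, and $\operatorname{Re}R(z)\ge0$ whenever $S(z)\le1/30$. Moreover, for $0\le2\theta\delta<1$,*

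$$
\mathbb Ee^{\theta S(\zeta)}\le(1-2\theta\delta)^{-1}. \tag{6.1}
$$

*Proof.* Put $b_j=u_j\cdot z$ and $S=S(z)$. We may assume $S>0$. Since $\sum_jb_j=0$, every $\lambda\in\mathbb C$ satisfies

$$
\prod_j|1+\lambda b_j|^2\le\exp\Big(\sum_j\big(2\operatorname{Re}(\lambda b_j)+|\lambda b_j|^2\big)\Big)=e^{|\lambda|^2B^2S}.
$$

Cauchy's estimate on the circle $|\lambda|^2=k/(B^2S)$ gives $|e_k(b)|\le(eB^2S/k)^{k/2}$. Also $B!/(B-k)!\ge(B!)^{k/B}\ge(B/e)^k$. As $e^3<22$, the $k$-th term of $U(b)$ has modulus at most $(2y/k)^{k/2}$, where $y=11S$.

The term $k=1$ vanishes. For $k=2j$, the bound is at most $y^j/j!$. For $k=2j+1$ with $j\ge1$, the arithmetic–geometric mean inequality gives $j!\,(j+1)!\le(j+\frac12)^{2j+1}$, and therefore

$$
\left(\frac{2y}{k}\right)^{k/2}\le\left(\frac{y^j}{j!}\cdot\frac{y^{j+1}}{(j+1)!}\right)^{1/2}\le\frac12\left(\frac{y^j}{j!}+\frac{y^{j+1}}{(j+1)!}\right).
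$$

Summing over $k$ proves the first claim. The nonnegativity claim follows from $e^{11/30}<3/2$.

Finally, $\Gamma=B^{-2}\sum_ju_ju_j^\top$ has trace at most $B^{-2}\sum_j\|Y_j\|^2\le\delta$. Since $S(\zeta)=Z^\top\Gamma Z+W^\top\Gamma W$,

$$
\mathbb Ee^{\theta S(\zeta)}=\det(I-2\theta\Gamma)^{-1}\le(1-2\theta\delta)^{-1}. \qquad\blacksquare
$$

Averaging over $W$ gives positivity on a much larger set. The proof uses the deletion recursion for matching polynomials, familiar from Heilmann and Lieb [8].

**Lemma 6.5.** *If $\delta\le1/2500$, then $q(x)>0$ whenever $\max_j|u_j\cdot x|\le2B/25$. Consequently,*

$$
\gamma(q<0)\le2B\,e^{-B/(1250\delta)}.
$$

*Proof.* Put $\rho=B/25$. Then $|u_j\cdot x|\le2\rho$ and $\sum_l|u_j\cdot u_l|\le4\varepsilon B\le\rho^2$ for every $j$. For $E\subseteq[B]$, define the real polynomial

$$
P_E(s)=\mathbb E_W\prod_{j\in E}(s+u_j\cdot x+\mathrm i\,u_j\cdot W),\qquad P_\emptyset=1.
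$$

For $j\in E$, Gaussian integration by parts gives

$$
P_E=(s+u_j\cdot x)P_{E\setminus\{j\}}-\sum_{l\in E\setminus\{j\}}(u_j\cdot u_l)\,P_{E\setminus\{j,l\}}. \tag{6.2}
$$

Let $s\ge4\rho$. We claim that $P_E\ge(s-3\rho)P_{E\setminus\{j\}}>0$ for all $j\in E$. This is clear for $|E|=1$. For larger sets, the induction hypothesis gives $0<P_{E\setminus\{j,l\}}\le P_{E\setminus\{j\}}/\rho$. The sum in (6.2) then has modulus at most $\rho P_{E\setminus\{j\}}$, which proves the claim. In particular, $P_{[B]}(s)\ge(s-4\rho)^B$.

For $0\le s\le4\rho$, we have $|s+u_j\cdot x|\le6\rho$. Induction in (6.2) gives $|P_E|\le(7\rho)^{|E|}$, because $6\cdot7+1\le7^2$.

Combining the two ranges,

$$
B!\,q(x)=\int_0^\infty e^{-s}P_{[B]}(s)\,ds\ge e^{-4\rho}B!-(7\rho)^B\ge B^B\left(e^{-29B/25}-(7/25)^B\right).
$$

This is positive since $e^{-29/25}>0.31>7/25$. The probability bound follows from $\|u_j\|^2\le4\varepsilon$, the Gaussian tail bound and a union bound. ∎

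*Remark 6.6.* These lemmas also give an implementation of Option P when $\delta\le1/2500$. By Lemma 6.4,

$$
q_+(x)\le2e^{11S(x)}\,\mathbb Ee^{11S(W)}.
$$

The right side is proportional to the $\gamma$-density of $\mathcal N(0,(I-22\Gamma)^{-1})$, and its $\gamma$-integral is at most $3$ by (6.1). Since $\int q_+\,d\gamma\ge1$, rejection sampling takes at most three trials on average. The matrix $\Gamma$ has rank at most $B$, and (6.2) evaluates $q$ in $O(B^22^B)$ operations once the inner products are known. No further forces are evaluated. At the batch size of Corollary 4.4(1), the expected arithmetic cost of a full step is $d\,n^{1+o(1)}$.

## 7. Dimension-Free Gaussian Approximation of One Step

In this section $Y$ has an arbitrary finitely supported law, with $\|Y\|\le\sqrt\varepsilon$ and mean $m$. We write $Y'$ for an independent copy, $D=Y-Y'$ and $A=\bar Y-m$.

**Theorem 7.1.** *If $\delta\le1/25$, the vector $V$ in (3.2) satisfies*

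$$
\chi^2(V\|\mathcal N(m,I))\le C\left(\frac{\delta^3}{B}+\frac{\delta^4}{B'^2}\right)=C\Delta .
$$

*Proof.* We have $\operatorname{Tr}\hat\Sigma\le2\delta<1$. The law of $V-m$ is thus a finite mixture of nondegenerate Gaussians with covariances at most $I$, and its $\gamma$-density $f$ lies in $L^2(\gamma)$.

Fix $z\in\mathbb C^d$. Put $a=(Y-m)\cdot z/\sqrt B$ and $r=|a|$, and define $a',r'$ from $Y'$ in the same way. Let

$$
v=\mathbb Ea^2,\qquad h=\tfrac14(a-a')^2,\qquad \Lambda=\mathbb Ee^{r^2}.
$$

Then $\mathbb Ea=0$, $\mathbb Eh=v/2$ and $|h|\le(r^2+r'^2)/2$. Independence of the samples gives

$$
\mathcal Bf(z)=\mathbb Ee^{A\cdot z}\;\mathbb Ee^{-z\cdot\hat\Sigma z/2}=\varphi^B\psi^{B'},\qquad \varphi=\mathbb Ee^{a/\sqrt B},\quad\psi=\mathbb Ee^{-h/B'} .
$$

Apply $e^x\le x+e^{x^2}$ to $x=\operatorname{Re}a/\sqrt B$. It shows that $|\varphi|\le\mathbb Ee^{r^2/B}\le\Lambda^{1/B}$. Jensen's inequality also gives

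$$
|e^{v/(2B)}|\le\Lambda^{1/B},\qquad |\psi|\le\Lambda^{1/B'},\qquad |e^{-v/(2B')}|\le\Lambda^{1/B'} .
$$

The function $x^2e^x$ is convex and increasing on $[0,\infty)$. Hence both $|v|^2e^{|v|}$ and $\mathbb E[|h|^2e^{|h|}]$ are at most $\mathbb E[r^4e^{r^2}]$. Taylor's theorem and the inequality $e^r\le2e^{r^2}$ now give

$$
|\varphi-e^{v/(2B)}|\le\frac{\mathbb E[r^3e^r]}{6B^{3/2}}+\frac{|v|^2e^{|v|}}{8B^2}\le\frac{\mathbb E[(r^3+r^4)e^{r^2}]}{B^{3/2}},
\qquad
|\psi-e^{-v/(2B')}|\le\frac{\mathbb E[r^4e^{r^2}]}{B'^2}.
$$

Decompose

$$
\mathcal Bf(z)-1=(\varphi^B-e^{v/2})\psi^{B'}+e^{v/2}(\psi^{B'}-e^{-v/2}),
$$

and use $|x^k-y^k|\le k|x-y|\max(|x|,|y|)^{k-1}$. With $w(r)=(r^3+r^4)/\sqrt B+r^4/B'$, we obtain

$$
|\mathcal Bf(z)-1|\le\Lambda^2\,\mathbb E[w(r)e^{r^2}]\le\mathbb E[w(r)e^{3r^2}].
$$

The last step uses, twice, that increasing functions of $r$ are positively correlated.

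Now take $z=\xi$. Given $Y$, the variable $r^2$ is exponential with mean at most $4\delta$, so

$$
\mathbb E[r^{2k}e^{6r^2}]\le\frac{k!\,(4\delta)^k}{(1-24\delta)^{k+1}} .
$$

By Lemma 6.2 and Jensen's inequality,

$$
\|f-1\|_2^2\le\mathbb E[w(r)^2e^{6r^2}]\le C\left(\frac{\delta^3+\delta^4}{B}+\frac{\delta^4}{B'^2}\right).
$$

Since $\delta\le1$, this proves the theorem. ∎

**Theorem 7.2.** *Let $V=\bar Y+N$ be as in Section 3.2. Then*

$$
\chi^2(V\|\mathcal N(m,I))\le
\begin{cases}
(C\delta)^{B+1}&\text{for Option P, if }\delta\le1/2500,\\[2pt]
(C\delta)^{B+1}+Ce^{-1/(240\delta)}&\text{for Option R, if }\delta\le1/200.
\end{cases}
$$

We first treat the signed noise. Translating the measure $f\,d\gamma$ by $A$ produces the $\gamma$-density

$$
T_Af(x)=f(x-A)\,e^{A\cdot x-\|A\|^2/2}.
$$

A change of variables and Cauchy–Schwarz give

$$
\mathcal B(T_Af)(z)=e^{A\cdot z}\,\mathcal Bf(z),\qquad
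\|T_Af\|_2^2=\int f(x)^2e^{A\cdot x+\|A\|^2/2}\,\gamma(dx)\le e^{3\|A\|^2/2}\|f\|_4^2 . \tag{7.1}
$$

**Lemma 7.3.** *If $\delta\le1/200$, then*

$$
\mathbb Ee^{2\|A\|^2}\le2\qquad\text{and}\qquad\|\mathbb E[T_Aq]-1\|_2^2\le(C\delta)^{B+1},
$$

*where the expectations are over the batch.*

*Proof of Theorem 7.2.* Let $p$ be the $\gamma$-density of $N$ given the batch. Then $V-m$ has $\gamma$-density $\mathbb E[T_Ap]$. By Lemma 7.3, Jensen's inequality and (7.1),

$$
\chi^2(V\|\mathcal N(m,I))\le2\|\mathbb E[T_Aq]-1\|_2^2+2\,\mathbb E\|T_A(p-q)\|_2^2\le(C\delta)^{B+1}+4\max\|p-q\|_4^2 . \tag{7.2}
$$

The maximum is over batches. It remains to bound $\|p-q\|_4$ for a fixed batch.

*Option R.* Both $S$ and the law of $\zeta$ are invariant under multiplication by $\omega$. Changing variables separately for each value of $L$ shows that $\omega^L\zeta$ has density

$$
\mathbf 1_{\{S\le1/30\}}\operatorname{Re}R+\mathbf 1_{\{S>1/30\}}
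$$

relative to the law of $\zeta$. Integrating out the imaginary part gives

$$
p(x)-q(x)=\mathbb E_W\Big[\big(1-\operatorname{Re}R(x+\mathrm iW)\big)\mathbf 1_{\{S(x+\mathrm iW)>1/30\}}\Big].
$$

By Jensen's inequality and Lemma 6.4, with $\theta=44+1/(4\delta)$,

$$
\|p-q\|_4^4\le16\,\mathbb E\big[e^{44S(\zeta)}\mathbf 1_{\{S(\zeta)>1/30\}}\big]\le16\,e^{-1/(120\delta)}\,\mathbb Ee^{\theta S(\zeta)}\le\frac{16\,e^{-1/(120\delta)}}{\frac12-88\delta}.
$$

The denominator is at least $0.06$. Taking square roots and using (7.2) proves the claim.

*Option P.* Let $\lambda=\int q_-\,d\gamma\le\|q_-\|_4$. Since $\int q\,d\gamma=1$, we have $p-q=(q_--\lambda q)/(1+\lambda)$. Hence

$$
\|p-q\|_4\le(1+\|q\|_4)\|q_-\|_4\le(1+\|q\|_8)\,\|q\|_8\,\gamma(q<0)^{1/8}.
$$

Lemma 6.4 gives $\|q\|_8^8\le2^8\,\mathbb Ee^{88S(\zeta)}\le C$. Lemma 6.5 then yields

$$
\|p-q\|_4^2\le CB^{1/4}e^{-B/(5000\delta)}\le(C\delta)^{B+1}.
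$$

In the last step we used $e^{-x}\le(k/x)^k$ with $k=B+1\le2B$. Together with (7.2), this finishes the proof. ∎

**7.1. Proof of Lemma 7.3.** For real $x$, Jensen's inequality and the symmetry of $D$ give

$$
\mathbb Ee^{2A\cdot x}\le\big(\mathbb E\cosh(2D\cdot x/B)\big)^B\le\big(\mathbb Ee^{2(D\cdot x)^2/B^2}\big)^B\le\mathbb Ee^{2(D\cdot x)^2/B}.
$$

Integrate over $x\sim\gamma$ and use $\|D\|^2\le4\varepsilon$. This gives $\mathbb Ee^{2\|A\|^2}\le(1-16\delta)^{-1/2}\le2$.

For the second claim, fix $a\in\mathbb C^B$ and let $F(s)=\prod_j(s+a_j)$. By (3.3), for $y\in\mathbb C$,

$$
\frac{d}{dy}\Big[e^yU(a_1-y,\dots,a_B-y)\Big]=\frac{e^y}{B!}\int_0^\infty e^{-s}(F-F')(s-y)\,ds=\frac{e^y}{B!}\prod_{j=1}^B(a_j-y).
$$

Take $a_j=(Y_j-m)\cdot z$, and integrate along the segment from $y=0$ to $y=A\cdot z$. At the upper endpoint, the bracket equals $e^{A\cdot z}R(z)$. At the lower endpoint it equals $U(a)$, which has expectation one because the $a_j$ are independent and centered. Therefore

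$$
\mathbb E\big[e^{A\cdot z}R(z)\big]-1=\frac1{B!}\,\mathbb E\int_0^1e^{\theta A\cdot z}\,(A\cdot z)\prod_{j=1}^B\big((Y_j-m-\theta A)\cdot z\big)\,d\theta . \tag{7.3}
$$

By Lemma 6.2 and (7.1), the left side is $\mathcal B(\mathbb E[T_Aq])(z)-1$.

Put $k=B+1$, and fix the batch and $\theta$. The integrand in (7.3) contains $k$ linear forms $w_0\cdot z,\dots,w_B\cdot z$, where

$$
w_0=\bar Y-m,\qquad w_j=Y_j-\big((1-\theta)m+\theta\bar Y\big).
$$

Each $w_j$ is a difference of two points in the ball of radius $\sqrt\varepsilon$, so $\|w_j\|^2\le4\varepsilon$. Hölder's inequality and the moments of the exponential law give

$$
\mathbb E_\xi\prod_{j=0}^B|w_j\cdot\xi|^4\le(2k)!\,(4\varepsilon)^{2k}\le\big(k!\,(8\varepsilon)^k\big)^2 .
$$

Also $\mathbb E_\xi|e^{\theta A\cdot\xi}|^4=e^{4\theta^2\|A\|^2}$. By Cauchy–Schwarz, the integrand at $z=\xi$ has second absolute moment at most $k!\,(8\varepsilon)^ke^{2\|A\|^2}$. Lemma 6.2 and Jensen's inequality now give

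$$
\|\mathbb E[T_Aq]-1\|_2^2\le\frac{2\,k!\,(8\varepsilon)^k}{(B!)^2}=\frac{2k^2(8\varepsilon)^k}{k!}\le2k^2\left(\frac{8e\varepsilon}{k}\right)^k\le(C\delta)^{B+1}. \qquad\blacksquare
$$
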